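# Mixed-Curvature Products Increase the Variance of a Graph Embedding by at Most π²/3

Claude

*Autonomous unpublished manuscript*

## Abstract

The expressivity analysis of the Riemannian Liquid Spatio-Temporal Graph Network (RLSTG) compares geometries by the mean squared distance from the node embeddings to the origin. It finds that a circle beats the plane on long cycles by a factor $\pi^2/3$. We determine how far this factor can be improved. Place the origin optimally and normalize by the longest edge. The *gain* of a manifold is the supremum, over finite connected graphs, of the best value in that manifold divided by the best Euclidean value. We compute the gain of every finite product of Euclidean spaces, hyperbolic spaces and round spheres. It is $1$ if no factor is a sphere. Otherwise it is $\pi^2/4+2\sum_{j\ge0}(q+1+2j)^{-2}$, where $q$ is the smallest dimension of a spherical factor. Hence $\pi^2/3$ is the exact ceiling for these products. The main tool is a sharp inequality between the intrinsic and extrinsic variance of an arbitrary measure on a sphere. We also show that every unitary group has gain exactly $\pi^2/3$, and that the gains of real Grassmannians and rotation groups tend to $\pi^2/2$. The results concern the variance of embeddings, not their distortion or predictive accuracy.

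**Keywords:** Riemannian manifolds, graph embedding, Fréchet variance, nonlinear spectral gaps

## 1 Introduction

Graph models often place node states in a product of flat, hyperbolic and spherical spaces [2]. Lu, Wang, Dai, Liu and Shi [1] bring liquid time-constant networks [3] to this setting and argue that a well-chosen geometry makes them more expressive. They assert a lower bound on trajectory length proportional to $\mathbb E\|z\|^2$, where $z=\mathrm{Log}_o(x)$ represents a random node in the tangent space at the origin. They then evaluate this factor on two families of graphs with edges of about unit length. For a tree of depth $D$ they obtain order $D^2$ in hyperbolic space and order $D$ in Euclidean space. For long cycles they obtain the ratio $\pi^2/3$ between a circle and the plane.

These computations concern particular embeddings of particular graphs. They leave open whether another graph, a sphere of higher dimension, or a mixture of factors could do better. For spheres, the standard comparison of arcs with chords bounds the ratio by $\pi^2/2$. We will see that this bound is asymptotically correct for Grassmannians, so any improvement must use more of the structure of the sphere.

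The difficulty is the origin. On a sphere the mean squared distance is not a convex function of the origin, and its minimizer can lie far from all the data. We choose the origin at random, from a distribution that depends only on the Euclidean mean of the data. A convexity argument then reduces every configuration to two antipodal points.

Our contributions are the following.

- We compute the gain of every finite product of Euclidean spaces, hyperbolic spaces and round spheres (Theorem 1). The upper bound needs only one extra Euclidean coordinate per spherical factor. The lower bound uses graphs of maximum degree three and holds against every Euclidean dimension.
- We prove the sharp comparison of intrinsic and extrinsic variance on spheres of every dimension (Theorem 2) and on unitary groups (Theorem 4).
- We show that long cycles gain $\pi^2/3$ in every complete manifold that is not simply connected, whatever its curvature (Theorem 3).
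- We show that real Grassmannians and rotation groups of large dimension exceed $\pi^2/3$ and approach the optimal constant $\pi^2/2$ (Theorem 5).

We do not assume the trajectory-length inequality of [1]. Section 5 shows that it cannot hold for all inputs.

## 2 Related Work

**Curved graph embeddings.** The usual case for curvature is low distortion, as in Sarkar's embedding of trees in the hyperbolic plane [4]. Product manifolds [2] and matrix manifolds [5] extend this approach. The variance criterion, and the factor $\pi^2/3$ for cycles, are taken from [1].

**Maximum variance embeddings.** The largest variance of a Lipschitz function on a graph is the spread constant of Alon, Boppana and Spencer [6]. Its Euclidean version is dual to an eigenvalue optimization problem [7, 8] and is well understood on trees [8, 9]. Nayatani [10] studies the analogous problem for maps from a manifold to Hilbert space. The eigenvalue step in our Lemma A.2 is his weak duality inequality. In these works the target is flat, whereas we compare different targets.

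**Nonlinear spectral gaps.** Wang [11] and Izeki and Nayatani [12] compare spectral gaps with nonpositively curved targets to the linear gap. The fact that Hadamard manifolds have gain $1$ belongs to this theory and is not new. Naor [13] relates such comparisons to average distortion for general metric spaces, using pairwise distances in place of the distance to an origin. Khot and Naor [14] construct flat tori that are far from Euclidean. Intrinsic and extrinsic variances are standard in statistics on manifolds [15]. To our knowledge, the sharp upper bounds for spheres and unitary groups proved here were not known.

## 3 Preliminaries

**Variance.** All manifolds are connected, complete, without boundary and of positive dimension. A *Hadamard* manifold is simply connected with nonpositive sectional curvature. For a probability measure $\mu$ of bounded support on $\mathcal M$, the Fréchet variance is
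$$
\operatorname{Var}_{\mathcal M}(\mu)=\inf_{o\in\mathcal M}\int d(o,x)^2\,d\mu(x).
$$
Its square root is $\inf_o W_2(\mu,\delta_o)$, so it is 1-Lipschitz in the Wasserstein distance $W_2$. For a map $x:\mathcal V\to\mathcal M$ on a finite set, $\operatorname{Var}_{\mathcal M}(x)$ is the variance of its empirical measure. Since $\|\mathrm{Log}_o(x)\|=d(o,x)$, this is $\mathbb E\|z\|^2$ at the optimal origin. The origin must be optimized, because otherwise one could inflate $\mathbb E\|z\|^2$ by moving the data away from it. We omit the subscript in Euclidean space.

**Spread and gain.** Graphs $G=(\mathcal V,\mathcal E)$ are finite and connected, with at least two vertices. Define
$$
S_{\mathcal M}(G)=\sup_{x\text{ nonconstant}}\frac{\operatorname{Var}_{\mathcal M}(x)}{\max_{uv\in\mathcal E}d(x_u,x_v)^2},
\qquad
\Gamma(\mathcal M)=\sup_G\frac{S_{\mathcal M}(G)}{S_{\mathbb E}(G)},
$$
where $S_{\mathbb E}(G)=\sup_N S_{\mathbb R^N}(G)$. We call $S_{\mathcal M}(G)$ the *spread* and $\Gamma(\mathcal M)$ the *gain*. Both are unchanged by rescaling $\mathcal M$, so the overall curvature scale may be tuned to the graph. A single edge shows that $\Gamma\ge1$. Products carry the Riemannian product metric, for which variances add over the factors.

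**Cited facts.** We use the following three results.

- **(F1)** On a Hadamard manifold, $\mathrm{Log}_o$ is 1-Lipschitz. The variance is attained at a point $o$ with $\int\mathrm{Log}_o\,d\mu=0$ (see [11, 12]).
- **(F2)** Let $\mathcal M$ have nonnegative sectional curvature. Every 1-Lipschitz map from a subset of $\mathcal M$ to $\mathbb R^N$ has a 1-Lipschitz extension to $\mathcal M$ [16].
- **(F3)** For nonnegative edge weights $w$ with connected spanning support, let $\lambda_2(w)$ be the spectral gap of the weighted Laplacian. Then $S_{\mathbb E}(G)=\min_w\sum_{uv}w_{uv}/(|\mathcal V|\lambda_2(w))$ [7, 8].

## 4 The Gain of a Riemannian Geometry

### 4.1 Product Manifolds

Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S^q$. Appendix B shows that, for any $o\in\mathbb S^q$,
$$
c_q:=\int d(o,x)^2\,d\sigma(x)=\frac{\pi^2}{4}+2\sum_{j\ge0}\frac1{(q+1+2j)^2}. \tag{1}
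$$
Thus $c_1=\pi^2/3$, $c_2=\pi^2/2-2$, and $c_q$ decreases strictly to $\pi^2/4$.

**Theorem 1.** *Let $\mathbb P$ be a finite product of Euclidean spaces, hyperbolic spaces and $s\ge0$ round spheres, with arbitrary dimensions and curvatures. Put $\gamma=1$ if $s=0$. Otherwise put $\gamma=c_q$, where $q$ is the smallest dimension of a spherical factor.*

*(i) For every finite set $\mathcal V$ and every $x:\mathcal V\to\mathbb P$, there is $y:\mathcal V\to\mathbb R^{\dim\mathbb P+s}$ such that*
$$
\|y_u-y_v\|\le d(x_u,x_v)\ \text{ for all }u,v,\qquad \operatorname{Var}_{\mathbb P}(x)\le\gamma\operatorname{Var}(y).
$$

*(ii) For every $\varepsilon>0$, some graph $G$ of maximum degree at most three has $S_{\mathbb P}(G)\ge(\gamma-\varepsilon)S_{\mathbb E}(G)$.*

*Hence $\Gamma(\mathbb P)=\gamma\le\pi^2/3$, and $\Gamma(\mathbb P)=\pi^2/3$ exactly when $\mathbb P$ has a circle factor.*

The proof is in Appendix A. In [1], distances in a product are sums of factor distances, while $\|z\|$ is the Euclidean tangent norm. Theorem 1 also holds with that convention, because edges can only become longer and the examples in (ii) use a single factor.

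The same constant is optimal in the inequality that controls the variance of node states by their Dirichlet energy.

**Corollary.** *Let $\mathbb P$ and $\gamma$ be as in Theorem 1. For every weighted graph as in (F3) and every $x:\mathcal V\to\mathbb P$,*
$$
\min_{o\in\mathbb P}\sum_v d(o,x_v)^2\le\frac{\gamma}{\lambda_2(w)}\sum_{uv\in\mathcal E}w_{uv}\,d(x_u,x_v)^2 .
$$
*No constant smaller than $\gamma$ works for all weighted graphs.*

*Proof.* Apply the linear Poincaré inequality to the map $y$ of Theorem 1(i). If a constant $C$ works, the optimal weights in (F3) give $S_{\mathbb P}(G)\le C\,S_{\mathbb E}(G)$ for every $G$. Then $C\ge\gamma$ by (ii). ∎

### 4.2 The Variance Inequality on Spheres

**Theorem 2.** *Let $q\ge1$, and let $X$ have any law $\mu$ on the unit sphere $\mathbb S^q\subset\mathbb R^{q+1}$. Then*
$$
\operatorname{Var}_{\mathbb S^q}(\mu)\le c_q\bigl(1-\|\mathbb EX\|^2\bigr).
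$$
*Equality holds if and only if $\mu$ is uniform or a point mass.*

The factor $1-\|\mathbb EX\|^2$ is the Euclidean variance of $X$. The proof in Appendix B draws the origin with density proportional to $(1+\langle o,e\rangle)^k$, where $e$ is the direction of $\mathbb EX$. The expected squared distance from $x$ to this origin is a convex function of $\langle x,e\rangle$, so the worst data lie at $\pm e$. The real exponent $k$ is then matched to $\|\mathbb EX\|$.

### 4.3 Cycles and Topology

A circle is intrinsically flat. Its advantage on the cycle $C_n$ has a topological source.

**Theorem 3.** *Let $\mathcal M$ be a complete Riemannian manifold.*

*(i) If $\mathcal M$ is not simply connected, then $S_{\mathcal M}(C_n)/S_{\mathbb E}(C_n)\to\pi^2/3$ as $n\to\infty$.*

*(ii) $\Gamma(\mathcal M)=1$ if and only if $\mathcal M$ is Hadamard.*

*Proof.* The spectral gap of $C_n$ is $4\sin^2(\pi/n)$. Together with the regular polygon, this gives $S_{\mathbb E}(C_n)=1/(4\sin^2(\pi/n))$. Putting the origin at a vertex gives $S_{\mathcal M}(C_n)\le(n^2+2)/12$. So the upper limit of the ratio is at most $\pi^2/3$.

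Let $\eta:\mathbb R/\mathbb Z\to\mathcal M$ be a nonconstant $L$-Lipschitz loop, and let $\operatorname{Var}_{\mathcal M}(\eta)$ be the variance of the image of Lebesgue measure. Sampling at the times $j/n$ gives edges of length at most $L/n$ and moves the measure by at most $L/n$ in $W_2$. Hence
$$
\liminf_{n\to\infty}\frac{S_{\mathcal M}(C_n)}{S_{\mathbb E}(C_n)}\ge\frac{4\pi^2\operatorname{Var}_{\mathcal M}(\eta)}{L^2}. \tag{2}
$$

(i) Let $\ell(p)$ be the length of a shortest noncontractible loop at $p$. This function is positive and continuous. Fix $\varepsilon\in(0,1)$. There is a point $p$ such that $\ell(o)\ge(1-\varepsilon)\ell(p)$ whenever $d(o,p)\le\ell(p)$. Otherwise, repeatedly moving to a violating point would give a Cauchy sequence whose limit has $\ell=0$.

Let $\eta$ be a shortest noncontractible loop at $p$, of constant speed $L=\ell(p)$. Put $R=(1-\varepsilon)L/2$. We claim that every $o$ is at distance at least $R$ from some point of $\eta$. This is clear if $d(o,p)>L$. Otherwise, cut $\eta$ into arcs of length at most $\delta$ and join their endpoints to $o$ by minimizing geodesics. One of the resulting loops is noncontractible, so
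$$
(1-\varepsilon)L\le\ell(o)\le2\max_t d(o,\eta(t))+\delta .
$$
Letting $\delta\to0$ proves the claim.

At arclength $a$ from the farthest point, the distance to $o$ is at least $R-|a|$. Therefore
$$
\operatorname{Var}_{\mathcal M}(\eta)\ge\frac{2R^3}{3L}=\frac{(1-\varepsilon)^3L^2}{12}.
$$
Apply (2) and let $\varepsilon\to0$.

(ii) By (F1), the logarithm at the Fréchet mean preserves the variance and lengthens no edge. So Hadamard manifolds have gain $1$.

Conversely, suppose $\Gamma(\mathcal M)=1$. Then $\mathcal M$ is simply connected by (i). Suppose that orthonormal vectors $e_1,e_2\in T_p\mathcal M$ span a plane of curvature $K>0$. The loop $\eta(t)=\mathrm{Exp}_p(r\cos(2\pi t)e_1+r\sin(2\pi t)e_2)$ has speed $2\pi r(1-Kr^2/6+O(r^3))$, uniformly in $t$. For small $r$ it is therefore $L$-Lipschitz with $L<2\pi r$. Opposite points of the loop are at distance $2r$, so $\operatorname{Var}_{\mathcal M}(\eta)\ge r^2$. Now (2) gives $\Gamma(\mathcal M)>1$, a contradiction. ∎

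The argument for (i) is close in spirit to Gromov's distortion bound for subsets of Euclidean space that are not simply connected [17].

### 4.4 Matrix Manifolds

Give the groups $U(n)$ and $SO(n)$ the Riemannian metrics induced by the Frobenius norm. Then $d(U,W)^2$ is the sum of the squared eigenangles of $U^*W$, taken in $[-\pi,\pi]$. On the Grassmannian $\mathrm{Gr}(k,n)$ of $k$-dimensional subspaces of $\mathbb R^n$, the squared distance is the sum of the squared principal angles.

**Theorem 4.** *For every $n\ge1$ and every random matrix $U$ with law $\mu$ on $U(n)$,*
$$
\operatorname{Var}_{U(n)}(\mu)\le\frac{\pi^2}{3}\bigl(n-\|\mathbb EU\|_F^2\bigr).
$$
*Moreover, $\Gamma(U(n))=\pi^2/3$.*

The proof in Appendix C uses a random diagonal origin and a determinant inequality. Since variances add, including unitary or Hadamard factors in a product keeps its gain at most $\pi^2/3$. The real matrix manifolds behave differently.

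**Theorem 5.** *Let $n\ge3$. Take either $\mathcal M=\mathrm{Gr}(k,n)$ with $1\le k\le n/2$ and $q=n-k$, or $\mathcal M=SO(n)$ with $q=n-1$. Then*
$$
\max\Bigl\{\frac{\pi^2}{2}-\frac{2\pi}{\sqrt q},\ \Gamma(\mathbb{RP}^q)\Bigr\}\le\Gamma(\mathcal M)\le\frac{\pi^2}{2}.
$$
*Already $\Gamma(\mathbb{RP}^2)\ge3(\pi-2)>\pi^2/3$.*

The proof is in Appendix D. The last statement shows that Theorem 1 does not extend to quotients of spheres. No constant bounds the gain of all manifolds: in Appendix D we observe, following [14], that flat tori can have gain at least proportional to their dimension.

## 5 Consequences for RLSTG

### 5.1 The Geometries of the Ablation Study

Theorem 1 gives the following values for the manifolds tested in [1].

| Manifold | Gain | Euclidean dimension in Theorem 1(i) |
|---|---|---|
| $\mathbb E^{16}$, $\mathbb H^{16}$, $\mathbb H^8\times\mathbb E^8$ | $1$ | 16 |
| $\mathbb S^{16}$ | $c_{16}\approx2.53$ | 17 |
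| $\mathbb E^8\times\mathbb S^8$, $\mathbb H^8\times\mathbb S^8$ | $c_8\approx2.59$ | 17 |

None of them reaches $\pi^2/3\approx3.29$ on any graph. For even $n$, Theorem 6 of [1] states a ratio slightly above $\pi^2/3$. That figure comes from dividing two lower bounds, so it does not conflict with Theorem 1.

The gap between $D^2$ and $D$ on trees comes from the choice of Euclidean embedding. On the complete binary tree of depth $D$, put $y_v=\pm\operatorname{depth}(v)$, with opposite signs on the two subtrees of the root (compare [8, 9]). Its variance is $\mathbb E[\operatorname{depth}^2]\ge(D-1)^2$. No embedding with edges of length at most one does better in any manifold, as one sees by putting the origin at the root.

Collisions between nodes are not the reason. Let $h$ be the embedding of [1] that gives each edge its own orthonormal direction. For $0<\varepsilon<1$, the map $(\sqrt{1-\varepsilon}\,y,\sqrt\varepsilon\,h)$ is injective, has all edges of length exactly one, and has variance at least $(1-\varepsilon)\operatorname{Var}(y)$. Hyperbolic space keeps its advantage in distortion [4], but variance does not detect that advantage.

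### 5.2 Trajectory Length

Consider one Hadamard factor with the dynamics used in the stability proofs of [1]:
$$
\dot x=(\tau^{-1}+f)\,\mathrm{Log}_x(o)+f\,P_{o\to x}(\mathbf V),\qquad f=f(t)\in[0,1].
$$
Put $r=d(o,x)$ and $\alpha=\tau^{-1}+f$. Then $\dot r\le-\alpha r+\|\mathbf V\|$ almost everywhere, so $\int_0^T\alpha r\,dt\le r(0)+T\|\mathbf V\|$. By (F1), $z=\mathrm{Log}_o(x)$ satisfies $\|\dot z\|\le\alpha r+\|\mathbf V\|$. Hence
$$
\int_0^T\|\dot z\|\,dt\le r(0)+2T\|\mathbf V\|
$$
for every input. Inputs on $[0,T]$ can be arbitrarily long curves. So, for a fixed network and initial state, the trajectory length is not bounded below by a fixed positive multiple of the input length. This is why our theorems are stated for the geometric factor itself.

## 6 Conclusions, Impact and Future Work

The factor $\pi^2/3$ found for cycles in [1] is the largest variance gain available in any product of Euclidean spaces, hyperbolic spaces and spheres. Within this class, the gain is determined by the smallest spherical dimension alone. The best link-prediction results of [1] use $\mathbb H^{16}$, whose gain is $1$, so their explanation must lie in something other than attainable variance.

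We leave two questions open. What is the exact gain of $\mathbb{RP}^q$ for $q\ge2$? Does every closed manifold of dimension $q$ have gain at least $c_q$? Theorem 3 answers the second question positively for manifolds that are not simply connected.

## References

[1] L. Lu, J. Wang, Z. Dai, H. Liu, Y. Shi. Riemannian liquid spatio-temporal graph network. *WWW*, 2026. arXiv:2601.14115.

[2] A. Gu, F. Sala, B. Gunel, C. Ré. Learning mixed-curvature representations in product spaces. *ICLR*, 2019.

[3] R. Hasani, M. Lechner, A. Amini, D. Rus, R. Grosu. Liquid time-constant networks. *AAAI*, 2021.

[4] R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing*, 2011.

[5] C. Cruceru, G. Bécigneul, O.-E. Ganea. Computationally tractable Riemannian manifolds for graph embeddings. *AAAI*, 2021.

[6] N. Alon, R. Boppana, J. Spencer. An asymptotic isoperimetric inequality. *Geom. Funct. Anal.* 8, 1998.

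[7] J. Sun, S. Boyd, L. Xiao, P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review* 48, 2006.

[8] F. Göring, C. Helmberg, M. Wappler. Embedded in the shadow of the separator. *SIAM J. Optim.* 19, 2008.

[9] M. Farhadi, A. Louis, M. Singh, P. Tetali. $\lambda_\infty$ & maximum variance embedding: measuring and optimizing connectivity of a graph metric. arXiv:2003.05582.

[10] S. Nayatani. First-eigenvalue maximization and inflation of maps. arXiv:2506.05681.

[11] M.-T. Wang. A fixed point theorem of discrete group actions on Riemannian manifolds. *J. Differential Geom.* 50, 1998.

[12] H. Izeki, S. Nayatani. Combinatorial harmonic maps and discrete-group actions on Hadamard spaces. *Geom. Dedicata* 114, 2005.

[13] A. Naor. Comparison of metric spectral gaps. *Anal. Geom. Metr. Spaces* 2, 2014.

[14] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.* 334, 2006.

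[15] A. Bhattacharya, R. Bhattacharya. Nonparametric statistics on manifolds with applications to shape spaces. arXiv:0805.3282.

[16] U. Lang, V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. *Geom. Funct. Anal.* 7, 1997.

[17] M. Gromov. *Metric Structures for Riemannian and Non-Riemannian Spaces.* Birkhäuser, 1999.

[18] R. K. Beatson, W. zu Castell. Dimension hopping and families of strictly positive definite zonal basis functions on spheres. *J. Approx. Theory* 221, 2017.

[19] R. Price. A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4, 1958.

[20] G. Pólya, I. J. Schoenberg. Remarks on de la Vallée Poussin means and convex conformal maps of the circle. *Pacific J. Math.* 8, 1958.

## A Proof of Theorem 1

### A.1 Preparatory Lemmas

**Lemma A.1.** *Let $\mu$ be uniform on $m\ge2$ distinct points $p_1,\dots,p_m\in\mathcal M$. Let $s(\mu)$ be the supremum of $\operatorname{Var}(F_*\mu)$ over 1-Lipschitz maps $F$ from these points to Euclidean spaces. There are graphs $G_L$ of maximum degree three with*
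$$
\liminf_{L\to\infty}\frac{S_{\mathcal M}(G_L)}{S_{\mathbb E}(G_L)}\ge\frac{\operatorname{Var}_{\mathcal M}(\mu)}{s(\mu)} .
$$

*Proof.* For a large integer $L$, take disjoint complete binary trees $T_1,\dots,T_m$ of depth $h=\lceil2\log_2L\rceil$. For each $i<j$, join a leaf of $T_i$ to a leaf of $T_j$ by a new path with $\lceil L\,d(p_i,p_j)\rceil$ edges. Use each leaf at most once. The trees have equal sizes of at least $L^2$, so they contain all but an $O(1/L)$ fraction of the vertices.

Map $T_i$ to $p_i$, and space each path evenly along a minimizing geodesic. All edges have length at most $1/L$, so
$$
S_{\mathcal M}(G_L)\ge(1-o(1))L^2\operatorname{Var}_{\mathcal M}(\mu).
$$

Now let $y$ be a Euclidean embedding with edges of length at most one. The images of the roots of $T_i$ and $T_j$ are at distance at most $L\,d(p_i,p_j)+2h+1=(1+o(1))L\,d(p_i,p_j)$. So the roots have variance at most $(1+o(1))L^2s(\mu)$. Each tree vertex lies within $h=o(L)$ of its root, and each path vertex lies within $O(L)$ of the mean of the roots. Hence $\operatorname{Var}(y)\le(1+o(1))L^2s(\mu)$, uniformly in $y$. ∎

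**Lemma A.2.** *Let $\mathcal M$ be closed, of dimension $q\ge2$ and nonnegative sectional curvature. Let $\sigma$ be its normalized volume and $\lambda_1$ its first positive Laplace eigenvalue. Then*
$$
\Gamma(\mathcal M)\ge\lambda_1\operatorname{Var}_{\mathcal M}(\sigma)/q,
$$
*even when only graphs of maximum degree three are allowed.*

*Proof.* Choose $\mu$ uniform on a finite set, with $W_2(\mu,\sigma)\le\delta$. By (F2), each map $F$ in the definition of $s(\mu)$ extends to a 1-Lipschitz map on $\mathcal M$. The Poincaré inequality, applied to each coordinate, gives
$$
\operatorname{Var}(F_*\sigma)\le\lambda_1^{-1}\int\|dF\|_{\mathrm{HS}}^2\,d\sigma\le q/\lambda_1 .
$$
Thus $s(\mu)^{1/2}\le(q/\lambda_1)^{1/2}+\delta$. Also $\operatorname{Var}_{\mathcal M}(\mu)^{1/2}\ge\operatorname{Var}_{\mathcal M}(\sigma)^{1/2}-\delta$. Apply Lemma A.1 and let $\delta\to0$. ∎

### A.2 Main Theorem

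(i) On each Euclidean or hyperbolic factor, apply the logarithm at the Fréchet mean of that component of $x$. By (F1), this map is 1-Lipschitz and preserves the variance. On each spherical factor, of dimension $q'\ge q$, apply the inclusion in $\mathbb R^{q'+1}$. This map is 1-Lipschitz. By Theorem 2 and scaling, it divides the variance by at most $c_{q'}\le c_q$. Concatenate these maps. Squared distances and variances add over the factors, which proves (i).

(ii) If $s=0$, use a single edge. Otherwise, embed in the spherical factor of dimension $q$ and keep the other components constant. For $q=1$, use cycles and Theorem 3(i). For $q\ge2$, apply Lemma A.2 to the unit sphere, where $\lambda_1=q$ and $\operatorname{Var}_{\mathbb S^q}(\sigma)=c_q$. ∎

## B Proof of Theorem 2

Fix a pole $e\in\mathbb S^q$. For a point $o$, write $t=\langle o,e\rangle$ and $\psi=\arcsin t$, so that $d(o,\pm e)=\pi/2\mp\psi$. Put $v_q=\mathbb E_\sigma\psi^2$. By symmetry, $c_q=\pi^2/4+v_q$.

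### B.1 Preparatory Lemmas

**Lemma B.1.** *We have $v_q=2\sum_{j\ge0}(q+1+2j)^{-2}$, and*
$$
\frac{q+1}{q(q+2)}<v_q\le\frac1q .
$$

*Proof.* Under $\sigma$, the density of $\psi$ on $[-\pi/2,\pi/2]$ is proportional to $\cos^{q-1}\psi$. Integrate the identity
$$
(\cos^{q+1}\psi)''=q(q+1)\cos^{q-1}\psi-(q+1)^2\cos^{q+1}\psi
$$
against $1$ and against $\psi^2$. The boundary terms vanish, and we obtain $v_q-v_{q+2}=2/(q+1)^2$. Also $v_q\le(\pi^2/4)\mathbb E_\sigma t^2=\pi^2/(4(q+1))\to0$. Summing proves the series formula, and hence (1).

The midpoint and trapezoid inequalities for the convex function $u\mapsto u^{-2}$ give
$$
\frac1{q+1}+\frac1{(q+1)^2}\le v_q\le\frac1q .
$$
The left side exceeds $(q+1)/(q(q+2))$, because $q(q+2)^2-(q+1)^3=q^2+q-1>0$. ∎

**Lemma B.2.** *Let $f,g$ be continuous convex functions on $[-1,1]$. Then*
$$
\int f(\langle o,x\rangle)\,g(\langle o,e\rangle)\,d\sigma(o)
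$$
*is a convex function of $\rho=\langle x,e\rangle$.*

*Proof.* Denote the integral by $Q_N(f,g)(\rho)$, where $N=q+1$. We first show that, for polynomials,
$$
Q_N(f,g)'=\frac1N\,Q_{N+2}(f',g'). \tag{3}
$$
Identities of this kind are known as dimension hopping [18].

By bilinearity, take $f(u)=u^a$ and $g(u)=u^b$. Both sides of (3) vanish if $a+b$ is odd or $ab=0$. Otherwise write $a+b=2j$. The polar decomposition of a standard Gaussian vector gives
$$
Q_N(f,g)(\rho)=\frac{\mathbb E[\xi^a\zeta^b]}{N(N+2)\cdots(N+2j-2)},
$$
where $\xi,\zeta$ are jointly Gaussian, standard, and have correlation $\rho$. Price's identity [19] states that $\frac{d}{d\rho}\mathbb E[\xi^a\zeta^b]=ab\,\mathbb E[\xi^{a-1}\zeta^{b-1}]$. This proves (3).

Applying (3) twice gives $Q_N(f,g)''=Q_{N+4}(f'',g'')/(N(N+2))$, which is nonnegative for convex polynomials. The Bernstein polynomials of a continuous convex function are convex and converge to it uniformly. The general case follows. ∎

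For real $k\ge1$, let $\nu_k$ be the probability measure whose density with respect to $\sigma$ is proportional to $(1+t)^k$. For integer $k$ these are the de la Vallée Poussin kernels, whose shape-preserving properties on the circle go back to [20]. Put $m_k=\frac2\pi\mathbb E_{\nu_k}\psi$.

**Lemma B.3.** *The function $k\mapsto m_k$ is continuous, takes values in $(0,1)$, and tends to $1$. For every $k\ge1$,*
$$
\operatorname{Var}_{\nu_k}(\psi)<v_q(1-m_k^2).
$$

*Proof.* Under $\nu_k$, the density of $t$ is proportional to $(1+t)^{k+q/2-1}(1-t)^{q/2-1}$. Its mean is $\beta=k/(k+q)\ge1/(q+1)$. Continuity of $m_k$ is clear. As $k\to\infty$ we have $\beta\to1$, so $t\to1$ in probability and $m_k\to1$.

The density is larger at $t>0$ than at $-t$. The functions $\arcsin t$ and $t-\frac2\pi\arcsin t$ are odd, and positive on $(0,1)$. Hence $0<m_k\le\beta<1$.

The orthogonal polynomials of this density are Jacobi polynomials. They are eigenfunctions of the operator with Dirichlet form $\mathbb E[(1-t^2)\varphi'(t)^2]$, with eigenvalues $j(j+k+q-1)$ for $j\ge0$. Therefore
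$$
\operatorname{Var}_{\nu_k}(\varphi(t))\le\frac1{k+q}\,\mathbb E_{\nu_k}\bigl[(1-t^2)\varphi'(t)^2\bigr]
$$
for polynomials $\varphi$, and by approximation for $\varphi\in C^1[-1,1]$. Take $\varphi(t)=\arcsin(rt)$ with $0<r<1$, for which $(1-t^2)\varphi'^2\le1$, and let $r\uparrow1$. This gives
$$
\operatorname{Var}_{\nu_k}(\psi)\le\frac1{k+q}=\frac{1-\beta^2}{q(1+\beta)}\le\frac{q+1}{q(q+2)}(1-m_k^2).
$$
Lemma B.1 completes the proof. ∎

### B.2 Main Theorem

Choose $e$ so that $\mathbb EX=me$ with $m\in[0,1]$. If $m=1$, then $\mu$ is a point mass and both sides vanish. Assume $m<1$.

The function $\arccos^2$ is convex on $[-1,1]$, since its derivative at $\cos\theta$ is $-2\theta/\sin\theta$. The function $(1+t)^k$ is convex for $k\ge1$. By Lemma B.2,
$$
\int d(o,x)^2\,d\nu_k(o)=u_k(\langle x,e\rangle)
$$
for a convex function $u_k$, with $u_k(\pm1)=\mathbb E_{\nu_k}(\pi/2\mp\psi)^2$. Average over the origin and bound $u_k$ by its chord:
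$$
\begin{aligned}
\operatorname{Var}_{\mathbb S^q}(\mu)\le\mathbb E\,u_k(\langle X,e\rangle)
&\le\frac{1+m}2u_k(1)+\frac{1-m}2u_k(-1)=:A_k(m),\\
A_k(m)&=\frac{\pi^2}4(1-m^2)+\mathbb E_{\nu_k}\Bigl(\psi-\frac{\pi m}2\Bigr)^2 .
\end{aligned}
$$
By Lemma B.3, $A_k(m_k)<c_q(1-m_k^2)$ for every $k\ge1$.

If $m\ge m_1$, choose $k$ with $m_k=m$. This gives the theorem, with strict inequality.

If $m\le m_1$, use $k=1$. The density of $\nu_1$ is $1+t$ and the function $t\psi^2$ is odd, so $A_1(0)=c_q$. The function $A_1$ is affine and $A_1(m_1)<c_q(1-m_1^2)$. Concavity of $c_q(1-m^2)$ now gives $A_1(m)\le c_q(1-m^2)$ on $[0,m_1]$, strictly unless $m=0$.

It remains to consider equality when $m=0$. The function $o\mapsto\mathbb E\,d(o,X)^2$ is continuous and has $\sigma$-mean $c_q$. So equality holds exactly when it is constant, as it is for $\mu=\sigma$. Suppose it is constant, and put $\omega=\mu-\sigma$. Then $\int\arccos^2\langle o,x\rangle\,d\omega(x)=0$ for every $o$. Write $\arccos^2=\pi^2/4-\pi\arcsin+\arcsin^2$ and compare $o$ with $-o$. We find that $\arcsin\langle o,x\rangle$ and $\arcsin^2\langle o,x\rangle$ both integrate to zero against $\omega$.

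Now $\arcsin u+\arcsin^2u=\sum_{j\ge1}a_ju^j$, where all $a_j$ are positive and $\sum_j a_j<\infty$. Integrating against $d\omega(o)\,d\omega(x)$ gives
$$
\sum_{j\ge1}a_j\Bigl\|\int x^{\otimes j}\,d\omega(x)\Bigr\|^2=0 .
$$
All moments of $\omega$ vanish, so $\mu=\sigma$. ∎

## C Proof of Theorem 4

**Lemma C.1.** *Let $U$ be unitary, let $B=\operatorname{diag}(b_j)$ with $0\le b_j<1$, and put $p_j=(1+\operatorname{Re}U_{jj})/2$. Then*
$$
\log|\det(I+BU)|\ge\sum_j\bigl[p_j\log(1+b_j)+(1-p_j)\log(1-b_j)\bigr].
$$

*Proof.* Put $H=(U+U^*)/2$. Write $I+B^{1/2}UB^{1/2}=P+iS$ with $P,S$ Hermitian. Then $P=I+B^{1/2}HB^{1/2}$ is positive definite, and
$$
|\det(I+BU)|=\det P\cdot|\det(I+iP^{-1/2}SP^{-1/2})|\ge\det P=\det(I+BH).
$$
This step is the Ostrowski–Taussky inequality.

Let $K=(I+H)/2$, so that $0\preceq K\preceq I$ and $K_{jj}=p_j$. Row $j$ of $I+BH$ is $1+b_j$ times row $j$ of $K$, plus $1-b_j$ times row $j$ of $I-K$. By multilinearity,
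$$
\det(I+BH)=\sum_{J\subseteq\{1,\dots,n\}}w_J\prod_{j\in J}(1+b_j)\prod_{j\notin J}(1-b_j),
$$
where $w_J$ is the determinant with the rows of $K$ in positions $J$ and the rows of $I-K$ elsewhere.

The $w_J$ are the probabilities of the determinantal process with kernel $K$. Indeed, if $K\prec I$, then $w_J$ is $\det(I-K)$ times a principal minor of $K(I-K)^{-1}\succeq0$. So $w_J\ge0$, and this extends to $K\preceq I$ by continuity. Multilinearity also gives $\sum_Jw_J=1$ and $\sum_{J\ni j}w_J=K_{jj}$. Concavity of the logarithm completes the proof. ∎

*Proof of Theorem 4.* Multiplication on either side by a fixed unitary matrix is an isometry. By the singular value decomposition, we may assume $\mathbb EU=\operatorname{diag}(m_j)$ with $m_j\in[0,1]$.

Put $a_j=\min\{2m_j,1\}$ and $A=\operatorname{diag}(a_j)$. Let $\zeta_j$ be independent points of the unit circle, distributed according to the Poisson kernel at $a_j$, with $\zeta_j=1$ if $a_j=1$. Thus $\mathbb E\zeta_j^l=a_j^l$ for all integers $l\ge0$. Put $Z=\operatorname{diag}(\zeta_j)$ and take $Z^*$ as the origin.

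Fix $U$. The trace of $(ZU)^l$ is a polynomial in the $\zeta_j$, so its expectation is the trace of $(AU)^l$. Use the Fourier series $\theta^2=\pi^2/3+4\sum_{l\ge1}(-1)^l\cos(l\theta)/l^2$ on $[-\pi,\pi]$. It gives
$$
\begin{aligned}
\mathbb E_Z\,d(Z^*,U)^2
&=\frac{n\pi^2}3+4\operatorname{Re}\sum_{l\ge1}\frac{(-1)^l}{l^2}\operatorname{tr}\bigl((AU)^l\bigr)\\
&=\frac{n\pi^2}3-4\int_0^1\log|\det(I+rAU)|\,\frac{dr}r .
\end{aligned}
$$
Apply Lemma C.1 with $B=rA$, integrate in $r$, and average over $U$. Since $\mathbb Ep_j=(1+m_j)/2$, we obtain $\operatorname{Var}_{U(n)}(\mu)\le\sum_j\Phi(a_j,m_j)$, where
$$
\Phi(a,m)=\frac{\pi^2}3+\sum_{l\ge1}\frac{a^{2l}}{l^2}-4m\sum_{l\ge1}\frac{a^{2l-1}}{(2l-1)^2}.
$$

If $m\ge1/2$, then $a=1$ and
$$
\Phi=\frac{\pi^2}2(1-m)\le\frac{\pi^2}3(1-m^2).
$$
If $m\le1/2$, then $a=2m$ and $\Phi=\pi^2/3+\sum_l\kappa_la^{2l}$, where $\kappa_l=l^{-2}-2(2l-1)^{-2}$. We have $\kappa_l>0$ for $l\ge2$, and $\sum_{l\ge1}\kappa_l=-\pi^2/12$. Hence
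$$
\Phi\le\frac{\pi^2}3-\frac{\pi^2a^2}{12}=\frac{\pi^2}3(1-m^2).
$$
Summing over $j$ proves the inequality.

The inclusion $U(n)\subset\mathbb C^{n\times n}$ is 1-Lipschitz, and the Euclidean variance of $U$ is $n-\|\mathbb EU\|_F^2$. So $\Gamma(U(n))\le\pi^2/3$. Since $U(n)$ is not simply connected, Theorem 3(i) gives the reverse inequality. ∎

## D Proof of Theorem 5

**Upper bound.** On $SO(n)$ let $F$ be the inclusion in $\mathbb R^{n\times n}$. On $\mathrm{Gr}(k,n)$ let $F(x)=\Pi_x/\sqrt2$, where $\Pi_x$ is the orthogonal projector onto $x$. Then $\|F(x)-F(y)\|_F^2$ equals $\sum_j4\sin^2(\theta_j/2)$ over the eigenangles in the first case, and $\sum_j\sin^2\theta_j$ over the principal angles in the second. In both cases
$$
\tfrac2\pi\,d(x,y)\le\|F(x)-F(y)\|_F\le d(x,y).
$$
For independent $X,X'$ with law $\mu$, it follows that
$$
\operatorname{Var}_{\mathcal M}(\mu)\le\mathbb E\,d(X,X')^2\le\frac{\pi^2}4\,\mathbb E\|F(X)-F(X')\|_F^2=\frac{\pi^2}2\operatorname{Var}(F_*\mu).
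$$
Hence $\Gamma(\mathcal M)\le\pi^2/2$.

**Projective spaces.** On $\mathbb{RP}^q$ we have $\lambda_1=2(q+1)$. The distance from a fixed point to a uniform point is distributed as $\pi/2-|\psi|$, with $\psi$ as in Appendix B. Lemma B.1 gives $\mathbb E|\psi|\le q^{-1/2}$. By Lemma A.2 and Jensen's inequality,
$$
\Gamma(\mathbb{RP}^q)\ge\frac{2(q+1)}q\,\mathbb E\Bigl(\frac\pi2-|\psi|\Bigr)^2\ge\frac{\pi^2}2-\frac{2\pi}{\sqrt q}.
$$
For $q=2$, the middle expression is $3\int_0^{\pi/2}\theta^2\sin\theta\,d\theta=3(\pi-2)$.

**Transfer to $\mathcal M$.** We construct a $\lambda$-Lipschitz map $\iota:\mathbb{RP}^q\to\mathcal M$ with the following property. For every $o\in\mathcal M$, some $w\in\mathbb{RP}^q$ satisfies
$$
d(o,\iota(\ell))\ge\lambda\,d(w,\ell)\quad\text{for all }\ell\in\mathbb{RP}^q. \tag{4}
$$
Composition with $\iota$ multiplies edge lengths by at most $\lambda$ and variances by at least $\lambda^2$. Thus $\Gamma(\mathcal M)\ge\Gamma(\mathbb{RP}^q)$.

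For $\mathrm{Gr}(k,n)$, fix a subspace $W$ of dimension $k-1$. Send a line $\ell\subset W^\perp$ to $W\oplus\ell$. This map preserves distances. By counting dimensions, every $k$-plane $o$ contains a line $w\subset W^\perp$. The angle between $w$ and $W\oplus\ell$ is $d(w,\ell)$. So the largest principal angle between $o$ and $W\oplus\ell$ is at least $d(w,\ell)$. This proves (4) with $\lambda=1$.

For $SO(n)$, work in the isometric component of $O(n)$ with determinant $-1$. Send $\ell$ to the reflection $R_\ell=I-2\Pi_\ell$. The product $R_\ell R_{\ell'}$ is a planar rotation by $2d(\ell,\ell')$, so this map multiplies distances by $\lambda=2\sqrt2$. Every $o$ in this component has a unit vector $w$ with $ow=-w$, and we identify $w$ with its span. Then
$$
\langle w,o^{\top}R_\ell w\rangle=\cos\bigl(2d(w,\ell)\bigr).
$$
So $o^\top R_\ell\in SO(n)$ has a pair of eigenangles $\pm\theta$ with $\theta\ge2d(w,\ell)$, unless $d(w,\ell)=0$. This proves (4). ∎

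**Remark (flat tori).** The lattice construction of Khot and Naor [14] gives unbounded gain. Let $q\ge2$, and let $r$ be the radius of the ball of volume one in $\mathbb R^q$. Stirling's bound gives $r^2\ge q/(2\pi e)$. By the Minkowski–Hlawka theorem, some lattice $\Lambda$ of covolume one has a dual with no nonzero vector shorter than $r$. The torus $\mathbb R^q/\Lambda$ then has $\lambda_1\ge4\pi^2r^2$. Its Voronoi cell has volume one, so its variance is at least that of the ball, $qr^2/(q+2)$. Lemma A.2 gives
$$
\Gamma(\mathbb R^q/\Lambda)\ge\frac{q^2}{e^2(q+2)} .
$$
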